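# Truth without Agreement: Optimal Consensus in Inquiry with Self-Fulfilling Theories

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Imagine two communities that study the same subject by the same method, each gathering its own data, and suppose that the method is sure to lead both of them to the truth. Will they come to agree? If the truth is fixed, they must. Bayesians have theorems on the merging of opinion [2], and learning theorists know that a successful learner can be made to reach the same answer whatever the order of the data [3].

Kelly and Glymour [11] extended learning theory to settings in which truth and evidence depend upon what the scientist does. They observed that two successful scientists might then reach different truths, and they set agreement aside in order to study reliability. One of their examples is the economic forecast that brings itself about, and one of the cases they leave for later is that of truth depending upon the whole theory conjectured. We take up the question of agreement in this case.

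The existence of several self-fulfilling theories does not settle the question. A method might carry a rule for choosing among them, and with unlimited data it might apply the rule almost without fail. For a single hypothesis this can be done. We show that for two or more it cannot, if the method must succeed in all smooth worlds, and we determine exactly how much agreement can be guaranteed.

In our setting a theory $x$ assigns a chance to each of $d$ hypotheses. While $x$ is held, the actual chances are $f(x)$, where $f$ is unknown, and the data are sampled accordingly. The theory is true if $f(x)=x$. We call $f$ regular if it is smooth, has interior values, and has only finitely many true theories, all hyperbolic. Methods may randomize and need not be computable. There are three main results.

First, let $d\ge2$, and take any method that converges almost surely to a true theory in every regular world. (Such methods exist.) Choose finitely many disjoint open regions of theories, and any probabilities for them. Then there is a regular world in which the method's final theory falls in these regions with exactly these probabilities (Theorem 4.1). In particular, there is a world in which each community becomes nearly certain about every hypothesis, and rightly so, while their verdicts are distributed as independent fair coins.

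Second, divide the theories among $n$ conceptual schemes, and require each scientist to settle on a scheme and approach the truth within it. For any class of worlds in which this is possible, the optimal worst-case probability of settling on the same scheme is $1/r$ for an integer $r\le n$. This integer also determines, by an explicit formula, the optimal probability when the scientists share a random convention of any given distribution (Theorem 4.2).

Third, $r=n$ for the regular worlds, and for the Lipschitz worlds, when $d\ge2$ (Theorem 4.4). To guarantee better than even odds of agreement among $2^b$ schemes, the scientists then need exactly $b$ shared fair bits. That is as many as it takes to name the scheme.

These are worst-case results, and the unfavorable world depends upon the method. They also rely on Kelly and Glymour's standard of success, which requires all sufficiently late conjectures to be accurate. The scientist may not go on forever trying out badly false theories as experiments.

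The existence of self-fulfilling forecasts goes back to [7] and [19], and the problem of finding them is now studied as performative prediction [15], [16], [17]. Particular reinforcement processes are known to have random limits [1], [8]. Our first theorem concerns all reliable methods.

The closest mathematics is the theory of replicable learning [10]. Chase, Moran and Yehudayoff [4] relate replication probabilities to the lengths of lists of outputs. They and Dixon et al. [6] bound these lengths by fixed-point arguments, and Hopkins and Moran [9] relate replication probabilities to shared randomness. We borrow these ideas, together with the simulation of many runs familiar from Pitt's hierarchy [18]. In [4], [6] and [9] the sample size is bounded in advance, so outputs vary continuously with the world. Here there is no deadline, and the needed continuity has to be extracted from reliability itself. Section 3 does this by means of a locking argument in the tradition of [3] and [11], applied to a specially constructed family of worlds.

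Section 2 gives the definitions, and Section 4 proves the main theorems. Section 5 shows which assumptions are responsible for the disagreement. Section 6 draws some conclusions.

## 2. Notation and Definitions

### 2.1 Worlds and Schemes

Let $X=[0,1]^d$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. "Open" means open in $X$, and "smooth" means infinitely differentiable.

A *theory* is a point of $X$.

A *world* is a continuous map $f:X\to X$. It plays the part of a world-in-itself in [11].

$\mathrm{Fix}(f)=\{x:f(x)=x\}$. This set is nonempty by Brouwer's theorem.

$f$ is *regular* $\Leftrightarrow$ $f$ is smooth, $f(X)\subseteq(0,1)^d$, $\mathrm{Fix}(f)$ is finite, and at no fixed point does the derivative of $f$ have an eigenvalue of absolute value 1.

Regular worlds are Lipschitz. A *relativistic system* is a nonempty set $F$ of worlds.

The *conceptual schemes* are closed sets $K_1,\dots,K_n$ that cover $X$, none of which is covered by the others. Whenever schemes are mentioned, an arbitrary such list is fixed.

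### 2.2 Methods and Runs

A *datum* is an element of $\{0,1\}^d$.

A *method* $\delta$ is a Borel function that takes a random seed and a finite sequence of data, and returns a scheme index and a theory. The seed ranges over a standard Borel space, and its distribution does not depend upon the world.

Let $u_{t,j}$, for $t\ge0$ and $1\le j\le d$, be uniform on $(0,1)$ and independent of each other and of the seed. The *run* of $\delta$ in $f$ is defined by

$$(c_t,x_t)=\delta(\text{seed},e_0,\dots,e_{t-1}),\qquad e_{t,j}=1\Leftrightarrow u_{t,j}<f_j(x_t).$$

So each datum is produced under the theory held at that stage. When comparing the runs of one method in different worlds, we use the same seed and the same array $u$. We write $P_f$ for probabilities concerning the run in $f$.

### 2.3 Reliable Detection

> $\delta$ *detects* in $f$ $\Leftrightarrow$ almost surely $|x_t-f(x_t)|\to0$.
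>
> $\delta$ *stably detects* in $f$ $\Leftrightarrow$ almost surely $x_t$ converges to a point $x_\infty\in\mathrm{Fix}(f)$.
>
> $\delta$ *scheme-stably detects* in $f$ $\Leftrightarrow$ almost surely there is an $i$ such that $c_t=i$ for all large $t$, the set $K_i\cap\mathrm{Fix}(f)$ is nonempty, and the distance from $x_t$ to this set tends to 0.

In the last case the run *settles on* $i$. By compactness, detection says that the distance from $x_t$ to $\mathrm{Fix}(f)$ tends to 0, so each of the other two notions implies it. A method succeeds *over* $F$ if it succeeds in each member of $F$.

### 2.4 Agreement

A *convention* is a Borel probability measure $\mu$ on $[0,1]$. Two scientists receive a common seed drawn from $\mu$, together with independent private seeds. They work in the same world, with independent arrays $u$. Thus each one's data respond to his own theory, by the same law $f$. They may use different methods.

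> $\mathrm{agr}(F,\mu)$ = the supremum, over pairs of methods that scheme-stably detect over $F$, of the infimum over $f\in F$ of the probability that both settle on the same scheme.

If $\mu$ is a point mass, nothing random is shared.

## 3. Locking Lemmas

A successful scientist eventually stops looking at anything but the vicinity of the true theories. All he will ever know about the rest of the world comes from finitely many data. We use this fact to vary the world without his noticing.

### 3.1 Locking for a Single World

$\delta$ *avoids* $N\subseteq X$ $\Leftrightarrow$ for almost every seed, no finite data sequence leads $\delta$ to a theory in $N$.

**Lemma 3.1:** In any collection of pairwise disjoint closed sets, $\delta$ avoids all but countably many.

*Proof:* For each finite data sequence, the distribution of the theory returned gives positive mass to at most countably many of the sets. There are countably many data sequences. ■

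A sequence of worlds $f_k$ *locks onto* $f$ *off* $N$ $\Leftrightarrow$

1. $f_k(x)\to f(x)$ for each $x\notin N$, and
2. there is an open $W\supseteq\mathrm{Fix}(f)$ such that $f_k=f$ on $W$ for all large $k$.

**Lemma 3.2:** Suppose that $\delta$ detects in $f$ and avoids $N$, and that $f_k$ locks onto $f$ off $N$. Then almost surely, for all large $k$, the entire run in $f_k$ is identical to the run in $f$. Hence $P_{f_k}(E)\to P_f(E)$, uniformly over all events $E$ concerning the run.

*Proof:* Almost surely the run in $f$ has three properties: no $x_t$ lies in $N$; no $u_{t,j}$ equals $f_j(x_t)$; and there is a $T$ such that $x_t\in W$ for all $t\ge T$. Fix such a run.

For large $k$, clause (1) ensures that $f_k(x_t)$ and $f(x_t)$ yield the same datum at each $t<T$. Clause (2) ensures the same at each $t\ge T$. By induction on $t$, the runs coincide. So the probability that they differ tends to 0. ■

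### 3.2 Locked Families

Let $\Lambda$ be the simplex of probability vectors $\lambda=(\lambda_1,\dots,\lambda_n)$, and let $\mathrm{supp}(\lambda)=\{i:\lambda_i>0\}$. We use the Knaster–Kuratowski–Mazurkiewicz theorem [12] in two forms.

> **(KKM 1)** If $C_1,\dots,C_n\subseteq\Lambda$ are closed, and each $\lambda$ lies in $C_i$ for some $i\in\mathrm{supp}(\lambda)$, then the $C_i$ have a common point.
>
> **(KKM 2)** If $O_1,\dots,O_n$ are open in $\Lambda$ and cover it, and $O_i\subseteq\{\lambda:\lambda_i>0\}$ for each $i$, then the $O_i$ have a common point.

The second follows from the first by shrinking the open cover to a closed one.

Let $(f_\lambda)_{\lambda\in\Lambda}$ be a family of worlds, and let $U_1,\dots,U_n$ be disjoint open sets.

> The family is *locked off* $N$ $\Leftrightarrow$ whenever $\lambda^k\to\lambda$, the sequence $f_{\lambda^k}$ locks onto $f_\lambda$ off $N$.
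>
> The family is *subordinate* to the $U_i$ $\Leftrightarrow$ $\mathrm{Fix}(f_\lambda)\subseteq\bigcup_{i\in\mathrm{supp}(\lambda)}U_i$ for each $\lambda$.

**Lemma 3.3:** Suppose that the family is locked off $N$ and subordinate to the $U_i$. Suppose that $\delta$ avoids $N$ and detects in each $f_\lambda$. Then for each probability vector $p$ there are a $\lambda$ and stages $t_1<t_2<\cdots$ such that

$$P_{f_\lambda}(x_{t_k}\in U_i)\to p_i\quad\text{for each } i.$$

*Proof:* Put $m_i(\lambda,t)=P_{f_\lambda}(x_t\in U_i)$. By Lemma 3.2,

$$\lambda^k\to\lambda\ \text{ implies }\ \sup_t|m_i(\lambda^k,t)-m_i(\lambda,t)|\to0.\tag{$*$}$$

Let $\epsilon_t$ be the supremum over $\lambda$ of the deficit $1-\sum_{i\in\mathrm{supp}(\lambda)}m_i(\lambda,t)$. We claim that $\epsilon_t\to0$. Otherwise there are $t_k\to\infty$ and $\lambda^k\to\lambda$ whose deficits are bounded away from 0. For large $k$ we have $\mathrm{supp}(\lambda)\subseteq\mathrm{supp}(\lambda^k)$. So by $(*)$ the deficits of $\lambda$ at the stages $t_k$ are also bounded away from 0. This contradicts detection in $f_\lambda$.

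For fixed $t$, the closed sets $C_i=\{\lambda:m_i(\lambda,t)\ge(1-\epsilon_t)p_i\}$ satisfy the hypothesis of (KKM 1), by the definition of $\epsilon_t$. Let $\lambda^t$ be a common point, and choose a convergent subsequence $\lambda^{t_k}\to\lambda$. By $(*)$, $\liminf_k m_i(\lambda,t_k)\ge p_i$ for each $i$. Since the $m_i$ sum to at most 1, the conclusion follows. ■

### 3.3 Construction of Locked Families

We begin with maps of an interval.

**Lemma 3.4:** For each $n$ there are a finite set $Z\subseteq(0,1)$, a coloring of $Z$ by $1,\dots,n$, a number $\eta>0$, and smooth maps $\rho_S:[0,1]\to(0,1)$, one for each nonempty $S\subseteq\{1,\dots,n\}$, such that:

(a) the set $Z_S$ of fixed points of $\rho_S$ consists of points of $Z$ with colors in $S$, and at each of them $\rho_S'$ is 0 or 2;

(b) if $S\subseteq S'$ and $z\in Z_S$, then $\rho_{S'}=\rho_S$ on $[z-\eta,z+\eta]$.

*Proof:* see Appendix. ■

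Now let $d\ge2$, and write theories as $(s,w)$ with $s\in[0,1]$ and $w\in[0,1]^{d-1}$. Fix $v\in(0,1)^{d-1}$ and $\kappa>0$, and put $L_v=[0,1]\times\{v\}$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Let $\rho_\varnothing$ be the constant $1/2$. For $\lambda\in\Lambda$ define

$$\chi_i(w)=\begin{cases}\chi\big(\|w-v\|^2/(\kappa\lambda_i)\big)&\text{if }\lambda_i>0,\\[2pt]0&\text{if }\lambda_i=0,\end{cases}$$

$$\pi_S(w)=\prod_{i\in S}\chi_i(w)\prod_{i\notin S}\big(1-\chi_i(w)\big),$$

$$f_\lambda(s,w)=\Big(\sum_{S\subseteq\{1,\dots,n\}}\pi_S(w)\rho_S(s),\ v\Big).$$

Think of $\lambda_i$ as controlling the width of the tube around $L_v$ within which color $i$ has any effect. As $\lambda_i$ falls to 0, the true theories that depend upon that color stay exactly where they are, while the tube in which they can be noticed narrows to nothing.

**Lemma 3.5:** Each $f_\lambda$ is regular, has $\mathrm{Fix}(f_\lambda)=Z_{\mathrm{supp}(\lambda)}\times\{v\}$, and takes the value $(1/2,v)$ wherever $\|w-v\|^2\ge\kappa$. The family is locked off $L_v$.

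*Proof:* The weights $\pi_S$ are smooth in $w$, nonnegative, and sum to 1. So $f_\lambda$ is smooth and has interior values. Let $S=\mathrm{supp}(\lambda)$. Every fixed point has $w=v$, and for $w$ near $v$ we have $f_\lambda(s,w)=(\rho_S(s),v)$. This identifies the fixed points, and shows that the eigenvalues there lie in $\{0,2\}$. If $\|w-v\|^2\ge\kappa$, then $\pi_\varnothing(w)=1$.

Let $\lambda^k\to\lambda$. For $w\ne v$, the number $\chi_i(w)$ is continuous in $\lambda_i\in[0,1]$, since it vanishes for all small $\lambda_i$. This gives clause (1) of locking.

For clause (2), let $\beta=\frac12\min_{i\in S}\lambda_i$, and let

$$W=\{(s,w):\|w-v\|^2<\kappa\beta/2\text{ and }|s-z|<\eta\text{ for some }z\in Z_S\}.$$

For large $k$ we have $\lambda^k_i\ge\beta$ for all $i\in S$. Then on $W$, for $\lambda^k$ as for $\lambda$, we have $\chi_i=1$ for all $i\in S$, so only supersets of $S$ have positive weight. By Lemma 3.4(b), both worlds equal $(\rho_S(s),v)$ on $W$. ■

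**Lemma 3.6:** Let $d\ge2$, and let $U_1,\dots,U_n$ be disjoint, nonempty and open. There are uncountably many pairwise disjoint closed sets $N$, for each of which some family of regular worlds is locked off $N$ and subordinate to the $U_i$.

*Proof:* On a connected manifold of dimension at least 2, any finite list of distinct points can be carried to any other such list of the same length by a compactly supported smooth diffeomorphism [14]. Apply this to $(0,1)^d$, with any fixed $v_0\in(0,1)^{d-1}$. We obtain a diffeomorphism $\Phi$ of $X$, equal to the identity near the boundary, such that $\Phi(z,v_0)\in U_i$ whenever $z\in Z$ has color $i$.

The same inclusions hold for all $v$ near $v_0$. For each such $v$, take $N=\Phi(L_v)$ and the family $\Phi\circ f_\lambda\circ\Phi^{-1}$. Conjugation preserves regularity and locking, so Lemma 3.5 gives the result. ■

## 4. Characterization Theorems

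### 4.1 The Limiting Beliefs of a Reliable Method

**Theorem 4.1:** Let $d\ge2$, and let $\delta$ detect in every regular world. Let $U_1,\dots,U_n$ be disjoint nonempty open sets, and let $p$ be a probability vector. Then there are a regular world $f$ and stages $t_1<t_2<\cdots$ such that

$$P_f(x_{t_k}\in U_i)\to p_i\quad\text{for each }i.$$

If $\delta$ stably detects in every regular world, then moreover

$$P_f(x_\infty\in U_i)=p_i\quad\text{for each }i.$$

*Proof:* By Lemma 3.1, $\delta$ avoids one of the sets $N$ of Lemma 3.6. Apply Lemma 3.3 to the corresponding family. In the stable case, $x_\infty$ is a fixed point, so it lies in one of the disjoint open sets $U_i$. All late $x_t$ lie in the same one. Hence $P_f(x_t\in U_i)\to P_f(x_\infty\in U_i)$. ■

**Corollary 4.1.1:** Let $d\ge2$, and let $\delta$ stably detect in every regular world.

(a) The distributions of $x_\infty$ in regular worlds are weakly dense among all probability measures on $X$.

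(b) For each $0<\epsilon<1/2$ there is a regular world in which $x_\infty$ is almost surely within $\epsilon$ of a vertex of $X$, and all $2^d$ vertices are equally likely.

*Proof:* Finitely supported measures are weakly dense. For (a), take the $U_i$ to be small balls around the atoms of such a measure. For (b), take the open $\epsilon$-balls around the vertices. ■

### 4.2 Agreement Characterized

#### 4.2.1 Definitions

Let $F$ be a system over which some method scheme-stably detects.

A *panel* is a finite list of pairs $(\delta_j,\theta_j)$, where $\delta_j$ scheme-stably detects over $F$ and $\theta_j>0$.

Its *shortlist* in $f$ is $H(f)=\{i: P_f(\delta_j\text{ settles on }i)>\theta_j\text{ for some }j\}$.

The panel is *complete* $\Leftrightarrow$ $H(f)\ne\varnothing$ for each $f\in F$.

Its *width* is $\max_{f\in F}|H(f)|$.

$r(F)$ = the least width of a complete panel.

One detector with threshold $1/(n+1)$ forms a complete panel, so $1\le r(F)\le n$.

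Let $\mu_1\ge\mu_2\ge\cdots$ be the masses of the atoms of $\mu$, if it has any. Define

$$V(r,\mu)=1-\max\Big\{\sum_j\mu_j\Big(1-\frac1{k_j}\Big):\ k_j\in\{1,2,\dots\},\ \sum_j(k_j-1)\le r-1\Big\}.$$

The maximum is attained, since only the $r-1$ largest atoms need be used. For a point mass, $V(r,\mu)=1/r$. For an atomless convention, $V(r,\mu)=1$.

#### 4.2.2 Characterization Theorem for Agreement

**Theorem 4.2:** Let $d\ge1$, and let $F$ be any relativistic system over which some method scheme-stably detects. Then for every convention $\mu$,

$$\mathrm{agr}(F,\mu)=V(r(F),\mu).$$

*Proof:* Write $r=r(F)$.

($\le$) Take a pair of methods that scheme-stably detect over $F$, and numbers $k_j$ that attain the maximum defining $V(r,\mu)$. Let $\delta_j$ be the first scientist's method with the common seed fixed at the $j$th atom. Since the atom has positive mass, $\delta_j$ scheme-stably detects over $F$.

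Form the panel of pairs $(\delta_j,1/k_j)$ with $k_j>1$. At most $k_j-1$ schemes have probability greater than $1/k_j$, so the width is at most $r-1$. The panel is therefore incomplete. Choose $f\in F$ with $H(f)=\varnothing$.

Given the $j$th atom, the two scientists are independent, and in $f$ the first settles on each scheme with probability at most $1/k_j$. So they agree with conditional probability at most $1/k_j$. Averaging over the common seed gives the bound $V(r,\mu)$.

($\ge$) Fix a complete panel of width $r$, and $0<\epsilon<1$. We give each scheme a score, build a method that settles on a scheme of nearly least score, and use the convention to break ties.

*Scores.* For $f\in F$ and $t\ge1$, let $p(i,j,t)$ be the probability in $f$ that $\delta_j$ names scheme $i$ at all stages from $t$ on. Put

$$R_i=\inf\Big\{\frac{t}{p(i,j,t)-\theta_j}:\ p(i,j,t)>\theta_j\Big\},$$

where the infimum is over $j$ and $t$, and $\inf\varnothing=\infty$. As $t$ grows, $p(i,j,t)$ increases to the probability that $\delta_j$ settles on $i$. So $R_i<\infty$ exactly when $i\in H(f)$.

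*Tests.* For an integer $b$, the procedure Test$(i,b)$ halts at once if $b<2$. Otherwise it names scheme $i$ throughout, and performs the following *trial* for each $j$ and each $t=1,\dots,b$ in succession.

> Start $M$ independent copies of $\delta_j$, and run each for $t$ stages, announcing its theories and passing it the resulting data. Then advance the copies in rotation. Dismiss a copy as soon as it names a scheme other than $i$. End the trial when fewer than $(\theta_j+t/b)M$ copies remain.

We may suppose that every copy in every trial is assigned its own seed and array $u$ in advance, since this does not alter the distribution of the run. The number of copies that would never be dismissed is then binomial with parameters $M$ and $p(i,j,t)$. Say that the trial *errs* if their fraction differs from $p(i,j,t)$ by more than $t/b-t/(b+1)$. By Chebyshev's inequality we can choose $M$, independently of $f$, so that the $l$th scheduled trial ($l=1,2,\dots$) errs with probability at most $\epsilon2^{-l}$.

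If none of its trials errs, Test$(i,b)$ has two properties.

(A) If it never halts, then $R_i\le b+1$. For in the unending trial, $p(i,j,t)\ge\theta_j+t/(b+1)$.

(B) If it halts, then $R_i\ge b-1$. This is trivial for $b<2$. Otherwise, suppose $R_i<b-1$. Then $p(i,j,t)>\theta_j+t/(b-1)$ for some $j$ and $t$, and necessarily $t<b$. Since
$$\frac t{b-1}-\frac tb\ \ge\ \frac tb-\frac t{b+1},$$
the corresponding trial would never end.

*The method.* Given nonnegative integers $h_1,\dots,h_n$, which we call *handicaps*, the method runs

> for $b=0,1,2,\dots$: for $i=1,\dots,n$: Test$(i,\,b-h_i)$.

Almost surely only finitely many trials err. Some $R_i$ is finite, so by (B) some trial never ends. Eventually that trial runs only copies that are never dismissed. Each of these settles on the tested scheme $i$, and so almost surely approaches $K_i\cap\mathrm{Fix}(f)$. Thus the method scheme-stably detects over $F$.

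With probability at least $1-\epsilon$, no trial errs. Apply (A) to the last test and (B) to the preceding round. The final scheme $i$ then satisfies

$$R_i+h_i\le\min_{i'}(R_{i'}+h_{i'})+3.\tag{$**$}$$

*Breaking ties.* Partition $[0,1]$ into Borel sets $B_1,\dots,B_m$, each of which is a single atom or has mass below $\epsilon$. When the common seed lies in $B_a$, both scientists use the handicaps $h_{a,i}=4n\cdot2^{an+i}$. These exponents are all distinct.

Fix $f$, and let $A_a\subseteq H(f)$ be the nonempty set of schemes that satisfy $(**)$ for the handicaps $h_{a,i}$. Form the bipartite graph on $\{1,\dots,m\}$ and $H(f)$ that joins $a$ to each $i\in A_a$. We claim that it has no cycle. (This is the usual genericity argument of tropical geometry [5].) Whenever $i,i'\in A_a$, we have

$$|R_i+h_{a,i}-R_{i'}-h_{a,i'}|\le3.$$

Sum these differences around a cycle. The scores cancel, leaving a signed sum of distinct handicaps whose absolute value is at most $3n$. But such a sum is a nonzero multiple of $4n$, which is a contradiction.

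So the graph has at most $m+r-1$ edges. With $k_a=|A_a|$, this says that $\sum_a(k_a-1)\le r-1$.

Given $B_a$, the two final schemes are independent and identically distributed, and each lies in $A_a$ with probability at least $1-\epsilon$. By the Cauchy–Schwarz inequality they coincide with probability at least $(1-\epsilon)^2/k_a$. Moreover,

$$\sum_a\frac{\mu(B_a)}{k_a}=1-\sum_a\mu(B_a)\Big(1-\frac1{k_a}\Big)\ \ge\ V(r,\mu)-r\epsilon,$$

because the single atoms contribute at most $1-V(r,\mu)$ to the subtracted sum, and fewer than $r$ of the other sets contribute at all. These bounds hold for every $f\in F$. Let $\epsilon\to0$. ■

### 4.3 Agreement in Regular Worlds

It remains to compute $r(F)$. First we check that reliable methods exist, so that neither Theorem 4.1 nor the next theorem is vacuous.

**Lemma 4.3:** Some method with no random seed both stably and scheme-stably detects in every Lipschitz world.

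*Proof:* see Appendix. ■

**Theorem 4.4:** Let $d\ge2$. Suppose that $F$ contains every regular world and that each member of $F$ is Lipschitz. Then $r(F)=n$, and so $\mathrm{agr}(F,\mu)=V(n,\mu)$ for every convention $\mu$. If nothing random is shared, the value is $1/n$.

*Proof:* Theorem 4.2 applies, by Lemma 4.3. Take any complete panel. Let $U_i$ be the complement of $\bigcup_{i'\ne i}K_{i'}$. These sets are nonempty, open and disjoint. By Lemmas 3.1 and 3.6, there is a family of regular worlds that is subordinate to them and is locked off a set avoided by every method on the panel.

Let $O_i=\{\lambda:i\in H(f_\lambda)\}$. By Lemma 3.2 each $O_i$ is open, and by completeness they cover $\Lambda$. If $\lambda_i=0$, then $K_i$ contains no fixed point of $f_\lambda$, so $\lambda\notin O_i$. By (KKM 2), some shortlist contains all $n$ schemes. ■

**Corollary 4.4.1:** Under the hypotheses of Theorem 4.4, let $\mu$ be uniform on $m$ points. Then

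$$\frac m{m+n-1}\ \le\ \mathrm{agr}(F,\mu)\ \le\ \frac mn .$$

In particular, if $n=2^b$ and the scientists share $b'$ fair bits, then $\mathrm{agr}(F,\mu)>1/2$ $\Leftrightarrow$ $b'\ge b$.

*Proof:* Here $V(n,\mu)$ is the minimum of $\frac1m\sum_j1/k_j$ subject to $\sum_jk_j\le m+n-1$. Convexity gives the lower bound. Taking every $k_j=\lceil n/m\rceil$ gives the upper bound. ■

For example, let the schemes be the dyadic cubes of side $2^{-q}$. A scheme specifies $q$ binary digits of each of the $d$ chances, and better than even odds of agreement on all of them require exactly $dq$ shared bits.

## 5. Separation Results

The first two facts show that Theorem 4.1 fails for a single hypothesis, and that it fails if the sensitivity of truth to belief has a known bound. The last two show that disagreement survives a finite period of shared data, and that it does not depend upon sampling noise.

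**Fact 5.1:** Let $d=1$ and $\epsilon>0$. There is a method that stably detects in every world and that, in each world $f$, converges with probability at least $1-\epsilon$ to a point determined by $f$.

*Proof:* A *sign test* at $x$ announces $x$ repeatedly. If after $M$ stages the average datum differs from $x$ by more than $\gamma_M$, the test stops and reports the sign of the difference. The test *errs* if, for some $M$, the average differs from $f(x)$ by more than $\gamma_M$. By Hoeffding's inequality we can choose $\gamma_M\to0$ so that the $l$th test errs with probability at most $\epsilon2^{-l}$.

A test that does not err stops exactly when $f(x)\ne x$, and then reports the sign of $f(x)-x$. By the strong law, almost surely a test runs forever only at a fixed point.

Maintain an interval, initially $[0,1]$. In each round test its left end, its right end and its midpoint. If the reports at the ends are not $+$ and $-$ respectively, reset the interval to $[0,1]$. Otherwise keep the half whose ends were reported $+$ and $-$.

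Almost surely only finitely many tests err. After that, either some test runs forever, or resets cease and the intervals shrink to a fixed point. If no test errs, the sequence of tested points is determined by $f$. ■

**Fact 5.2:** Let $d\ge1$, and fix $L$ and $\epsilon>0$. Some method has the properties of Fact 5.1 over all worlds with Lipschitz constant at most $L$.

*Proof:* see Appendix. ■

**Fact 5.3:** Let $d\ge2$. Let $\delta$ have no random seed and detect in every regular world. Let $\tau$ be a stopping time for the data that is almost surely finite in every regular world. Suppose that two scientists use $\delta$, share their first $\tau$ data, and sample independently thereafter. Then for each $\epsilon>0$ there is a regular world in which their theories satisfy $P(|x_t-x_t'|\to0)<\epsilon$.

*Proof:* By Lemma 3.1, choose $v$ so that $\delta$ never returns a theory in $L_v$. The constant world with value $(1/2,v)$ is regular. So there is a finite set $G$ of data sequences such that, in this world, the shared data form a member of $G$ with probability greater than $1-\epsilon/2$. Choose $\kappa$ so that the finitely many theories announced along members of $G$ all have $\|w-v\|^2\ge\kappa$.

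Take $n>2|G|/\epsilon$ and the family of Lemma 3.5. The probability of $G$ is the same in each of its worlds as in the constant world. Choose disjoint open sets $U_i$ containing the points $(z,v)$ with $z$ of color $i$, and apply Lemma 3.3 with $p_i=1/n$.

Given shared data $g\in G$, the two runs are independent. So the probability that the shared data are $g$ and that $x_t,x_t'$ lie in a common $U_i$ is at most $\max_iP(x_t\in U_i)$. This tends to $1/n$ along the stages $t_k$. But if $|x_t-x_t'|\to0$, then almost surely the two theories lie in a common $U_i$ at all late stages. By Fatou's lemma, the probability in question is at most $\epsilon/2+|G|/n<\epsilon$. ■

For the last fact we adopt the data presentations of [11]. Methods are deterministic and return rational theories. The evidence under theory $x$ consists of the triples $(a,j,b)$, with $a,b$ rational, such that $a<f_j(x)<b$. A *presentation for* $f$ supplies at each stage one item of evidence under the current theory. It supplies all the evidence under any theory that is held infinitely often.

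**Fact 5.4:** Let $d\ge2$. Suppose that $\delta$ converges to a fixed point on every presentation for every regular world. Let $U_1,\dots,U_n$ be disjoint, nonempty and open. Then a single regular world has, for each $i$, a presentation on which $\delta$ converges to a point of $U_i$.

*Proof:* In Lemma 3.6 choose $N$ with no rational point. Let $O_i$ be the set of $\lambda$ such that some presentation for $f_\lambda$ leads $\delta$ to a limit in $U_i$. These sets cover $\Lambda$, and $O_i\subseteq\{\lambda:\lambda_i>0\}$. By (KKM 2), it suffices to show that they are open.

Take a presentation witnessing $\lambda\in O_i$, let $\lambda^k\to\lambda$, and let $W$ be as in the definition of locking. Only finitely many data are received under theories outside $W$. They are strict inequalities at points outside $N$, so they hold in $f_{\lambda^k}$ for large $k$. On $W$ the two worlds have the same evidence, and every theory held infinitely often lies in $W$. So for large $k$ the same sequence is a presentation for $f_{\lambda^k}$. ■

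## 6. Conclusion

Three lessons follow from these results.

First, the gap between truth and agreement noticed by Kelly and Glymour cannot be closed by a better choice of method. With two or more hypotheses, reliability over the regular worlds itself forces disagreement in some of them. Without shared randomness, the best guarantee among $n$ schemes is the one that two people would get by choosing uniformly at random.

Second, the reason is that the scientist must eventually stop testing theories that are far from true. His knowledge of the alternatives is then frozen at a finite stage. If he knows a bound on how sharply the world responds to belief, a finite inspection can rule an alternative out with high confidence, and agreement can be recovered.

Third, convention has an exact value in inquiry. For any system that admits scheme-stable detection, a single integer determines how much agreement each convention can guarantee.

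Several questions remain. We have defined $r(F)$ by quantifying over methods, and we would like a description that mentions only the worlds in $F$. We have made no claim that the unfavorable worlds are typical. Finally, our worlds respond only to the current theory. If they respond to the whole history of inquiry, a scientist can no longer run independent copies of a method side by side, and we do not know whether Theorem 4.2 survives.

## Appendix

**Proof of Lemma 3.4:** We choose points in $(1/4,3/4)$ and label each one a *sink* or a *source*. Call a finite set of labelled points *alternating* if, in increasing order, it begins and ends with a sink and its labels alternate.

Treat the nonempty sets $S$ in order of size. Start with the union of the $Z_{S'}$ for nonempty proper subsets $S'$ of $S$. Make it alternating by adding points not used before, as follows.

- If the union is empty, add one sink.
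- Between neighbors with the same label, add a point with the other label.
- Beyond a source at either end, add a sink.

Give the new points the color $\min S$, and call the result $Z_S$. By induction, the colors in $Z_S$ belong to $S$, and $Z_{S'}\subseteq Z_S$ whenever $S'\subseteq S$.

Let $Z$ be the set of all points chosen. Take $\eta$ so small that the intervals $[z-2\eta,z+2\eta]$, for $z\in Z$, are disjoint and lie in $(1/4,3/4)$. Put $\ell_z(s)=z-s$ for a sink and $\ell_z(s)=s-z$ for a source.

Let $Q_S(s)=\prod_{z\in Z_S}(z-s)$. Since $Z_S$ is alternating, for each $z\in Z_S$ the quotient $\ell_z/Q_S$ extends to a smooth positive function on $[z-2\eta,z+2\eta]$. Use a partition of unity to form a smooth positive $\psi_S$ that equals this quotient within $\eta$ of $z$, equals $1/5$ at distance $2\eta$ or more from $Z_S$, and is a convex combination of the two in between. Then $|\psi_SQ_S|<1/4$.

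Set $\rho_S(s)=s+\psi_S(s)Q_S(s)$. Since $Q_S$ is positive on $[0,1/4]$ and negative on $[3/4,1]$, the values of $\rho_S$ lie in $(0,1)$. Its fixed points are exactly the members of $Z_S$. Within $\eta$ of $z\in Z_S$ it equals $s+\ell_z(s)$, which does not depend upon $S$ and has derivative 0 or 2. ■

**Proof of Lemma 4.3:** For each $i$, the closed dyadic cubes that meet $K_i$ form a finitely branching tree. Fix an order on the children of each cube, and a point $x_Q\in Q\cap K_i$ for each cube $Q$ in this tree. If $Q$ has side $2^{-k}$, its *strain* is $2^k|f(x_Q)-x_Q|$.

To *measure* $Q$, announce $x_Q$ for a fixed number of stages, and compute the strain with the average datum in place of $f(x_Q)$. The measurement *errs* if it is off by more than 1. Fix $\epsilon>0$, and use enough stages that the $l$th measurement errs with conditional probability at most $\epsilon2^{-l}$. Almost surely only finitely many err.

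The procedure Descent$(i,b)$ names scheme $i$ and searches its tree depth first. On entering a cube it measures that cube. If the result is at most $b$, it searches the children in order. It leaves the cube when the result exceeds $b$ or the children are exhausted, and it halts on leaving the root. The method runs Descent$(i,b)$ for $b=1,2,\dots$ and, for each $b$, for $i=1,\dots,n$.

Suppose that a descent never halts. A cube that is entered and never left has a child with the same property. So these cubes form an infinite branch, and the announced theories converge to its limit point $y\in K_i$. All but finitely many cubes on the branch have strain at most $b+1$. By continuity, $f(y)=y$.

Now let $f$ have Lipschitz constant $L$, and let $K_i$ contain a fixed point. Every cube containing that point has strain at most $L+1$. So for $b\ge L+2$, a run of Descent$(i,b)$ with no error cannot halt. Hence almost surely some descent never halts, and the method succeeds in both senses. ■

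**Proof of Fact 5.2:** Use the preceding construction with the single scheme $K_1=X$, and repeat Descent$(1,L+2)$ whenever it halts. The preceding argument shows that this method stably detects in every world with Lipschitz constant at most $L$.

With probability at least $1-\epsilon$, no measurement errs. Then the first descent never halts, and its branch shrinks to a fixed point. No lexicographically earlier branch shrinks to a fixed point, for the first cube at which it diverged would have been entered earlier and never left. So the branch, and with it the limit, is determined by $f$. ■

## References

[1] Arthur, W. B., "Competing Technologies, Increasing Returns, and Lock-In by Historical Events", *Economic Journal* 99 (1989), pp. 116–131.

[2] Blackwell, D. and L. Dubins, "Merging of Opinions with Increasing Information", *Annals of Mathematical Statistics* 33 (1962), pp. 882–886.

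[3] Blum, L. and M. Blum, "Toward a Mathematical Theory of Inductive Inference", *Information and Control* 28 (1975), pp. 125–155.

[4] Chase, Z., S. Moran and A. Yehudayoff, "Stability and Replicability in Learning", *IEEE Symposium on Foundations of Computer Science* (2023).

[5] Develin, M. and B. Sturmfels, "Tropical Convexity", *Documenta Mathematica* 9 (2004), pp. 1–27.

[6] Dixon, P., A. Pavan, J. Vander Woude and N. V. Vinodchandran, "List and Certificate Complexities in Replicable Learning", *Advances in Neural Information Processing Systems* 36 (2023).

[7] Grunberg, E. and F. Modigliani, "The Predictability of Social Events", *Journal of Political Economy* 62 (1954), pp. 465–478.

[8] Hill, B., D. Lane and W. Sudderth, "A Strong Law for Some Generalized Urn Processes", *Annals of Probability* 8 (1980), pp. 214–226.

[9] Hopkins, M. and S. Moran, "The Role of Randomness in Stability", *International Conference on Machine Learning* (2025).

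[10] Impagliazzo, R., R. Lei, T. Pitassi and J. Sorrell, "Reproducibility in Learning", *ACM Symposium on Theory of Computing* (2022).

[11] Kelly, K. and C. Glymour, "Inductive Inference from Theory-Laden Data", Report CMU-PHIL-18, Carnegie Mellon University (1991); also *Journal of Philosophical Logic* 21 (1992).

[12] Knaster, B., C. Kuratowski and S. Mazurkiewicz, "Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe", *Fundamenta Mathematicae* 14 (1929), pp. 132–137.

[13] Meunier, F. and F. E. Su, "Multilabeled Versions of Sperner's and Fan's Lemmas and Applications", *SIAM Journal on Applied Algebra and Geometry* 3 (2019). The count $\sum_j(k_j-1)\le n-1$ behind Theorem 4.4 has a combinatorial counterpart in their multilabeled Sperner lemma.

[14] Michor, P. and C. Vizman, "n-Transitivity of Certain Diffeomorphism Groups", *Acta Mathematica Universitatis Comenianae* 63 (1994), pp. 221–225.

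[15] Oesterheld, C., J. Treutlein, E. Cooper and R. Hudson, "Incentivizing Honest Performative Predictions with Proper Scoring Rules", arXiv:2305.17601 (2023).

[16] Perdomo, J. C., "Revisiting the Predictability of Performative, Social Events", arXiv:2503.11713 (2025).

[17] Perdomo, J. C., T. Zrnic, C. Mendler-Dünner and M. Hardt, "Performative Prediction", *International Conference on Machine Learning* (2020).

[18] Pitt, L., "Probabilistic Inductive Inference", *Journal of the ACM* 36 (1989), pp. 383–433.

[19] Simon, H. A., "Bandwagon and Underdog Effects and the Possibility of Election Predictions", *Public Opinion Quarterly* 18 (1954), pp. 245–253.
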